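# Non-reversible independent sampling on finite spaces: how far the Metropolis eigenvalue can be lowered

Claude

*Autonomous unpublished manuscript*

Metropolized independent sampling has relaxation time $w_1$, the largest importance ratio, and no reversible acceptance rule does better. This paper considers all acceptance rules that preserve the target on a finite state space. For every trial distribution and every target that gives mass at most $1/2$ to the state with the largest ratio, the best relaxation time is determined up to logarithmic factors. It is $w_2+w_1q+\sqrt{w_1\rho}$, where $w_2$, $q$ and $\rho$ are the largest ratio, the largest target mass and the second moment of the ratios over the remaining states. The rule that attains it is explicit, and so are its eigenvalues. With no assumption on the target, the relaxation time is always at least $\sqrt{w_1}/12$, and an example with a uniform trial distribution attains this order. The gain is in the geometric rate of convergence: no rule improves the worst-case asymptotic variance.

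*Keywords:* Acceptance rule, eigen analysis, importance ratio, non-reversible Markov chain, relaxation time

## 1. Introduction

Let $\pi$ be a target distribution, and let $p$ be a trial distribution from which independent draws are available. The independence sampler of Hastings (1970) proposes a draw from $p$ at each step and accepts it by the Metropolis rule. On a finite space, Liu (1996) found all the eigenvalues of this chain. The largest non-trivial one is $1-1/w_1$, where $w_1$ is the maximum of the importance ratio $\pi/p$.

Gåsemyr (2006) and Atchadé and Perron (2007) extended the spectral analysis to general spaces, and Wang (2022) showed that $1-1/w_1$ is the exact rate in total variation. Yang and Liu (2021) proved that multiple independent tries do not improve this rate at equal cost. Kurennoy *et al.* (2026) showed that the chain is minimax, given a bound on $w_1$, among procedures that return one of $n$ proposals. For a fixed pair $(p,\pi)$, the ordering of Peskun (1973) shows that the Metropolis rule is the best reversible one.

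Reversibility is not needed for a valid sampler. It can be abandoned by enlarging the state space (Chen *et al.*, 1999; Diaconis *et al.*, 2000) or by changing the acceptance probabilities (Bierkens, 2016). The best non-reversible rate is known for linear diffusions with a Gaussian target (Lelièvre *et al.*, 2013), and Brown and Jones (2022) give lower bounds for accept–reject chains in terms of rejection probabilities. The work closest to ours is that of Mehta and Schulman (2020). They constructed doubly stochastic matrices that have a narrow bottleneck although all non-trivial eigenvalues vanish, and they bounded this effect in terms of the number of states. Their transitions are not limited by a trial distribution. We know of no earlier determination of the best rate that an acceptance rule can achieve with independent proposals.

**Independent sampling with a general acceptance rule.** Let $p$ and $\pi$ be positive distributions on $\{1,\ldots,m\}$, $m\ge2$. Label the states so that the ratios $w_i=\pi_i/p_i$ satisfy $w_1\ge\cdots\ge w_m$. From state $i$,

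(a) draw $j$ from $p$;

(b) move to $j$ with probability $\alpha(i,j)$, and otherwise stay at $i$.

The function $\alpha$ may depend on $p$ and $\pi$ in any way, provided that $\pi$ is invariant. The resulting transition matrices are exactly the stochastic matrices $K$ with

$$\pi K=\pi,\qquad K(i,j)\le p_j\quad(j\ne i).$$

We call them *admissible*. Remove one copy of the eigenvalue 1, and let $\lambda_*$ be the largest modulus of the other eigenvalues. This is the geometric rate of convergence in total variation from the worst starting state. The *relaxation time* is $T(K)=1/(1-\lambda_*)$, and $T^*$ denotes its infimum over admissible $K$. The Metropolis rule, $\alpha(i,j)=\min\{1,w_j/w_i\}$, has relaxation time $w_1$.

Put

$$q=\max_{j\ge2}\pi_j,\qquad \rho=\sum_{j\ge2}\pi_jw_j,\qquad \ell=\log(e/\pi_1),\qquad L=\log(8w_2).$$

Our main result is that, whenever $\pi_1\le1/2$,

$$\frac{w_2+w_1q+\sqrt{w_1\rho/L}}{190\log(8m)}\;\le\;T^*\;\le\;1500\left\{w_2+\ell L\,w_1q+\sqrt{\ell\,w_1\rho}\right\}.\tag{1}$$

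The constants have not been optimized. Since $1+\mathrm{var}_p(w)=\pi_1w_1+\rho$, the quantity $\rho$ is the factor in the 'rule of thumb' for importance sampling (Liu, 1996, Section 4) with the first state left out. It has no effect on the Metropolis rate, but it enters the optimal rate.

The two halves of (1) are proved in Section 2. Section 3 gives a total variation bound, shows that $T^*\ge\sqrt{w_1}/12$ for every pair, and works out examples. Section 4 treats asymptotic variance, and Section 5 discusses the limits of the results.

## 2. Eigen analysis for non-reversible independent sampling

Distributions are row vectors, functions are column vectors, $\mathbf 1$ is a column of ones, and $\Pi=\mathbf 1\pi$. Inequalities between vectors are entrywise. Every admissible $K$ satisfies

$$K(i,i)\ge1-\frac{1-\pi_i}{w_i},\qquad K^s(i,j)\le sp_j\quad(j\ne i,\ s\ge1).\tag{2}$$

The first inequality holds because the stationary flow out of $i$ equals the flow into $i$, which is at most $(1-\pi_i)p_i$. The second holds because $j$ must be proposed before it can be reached.

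For the rest of this section we assume $\pi_1\le1/2$. Let $Y=\{2,\ldots,m\}$, and let $\mu_j=\pi_j/(1-\pi_1)\le2\pi_j$ for $j\in Y$. We have $w_2\ge(1-\pi_1)/(1-p_1)>1/2$, so $L>1$. The Cauchy–Schwarz inequality gives $\rho\ge(1-\pi_1)^2\ge1/4$.

### 2.1. *An acyclic flow through the remaining states*

We first route the mass of $Y$ along long paths that contain no cycles and respect the proposal probabilities.

**Lemma 2.1** *For every $\theta>0$ there is a non-negative matrix $R$ on $Y$, strictly triangular in some ordering of $Y$, such that*

$$R\mathbf 1\le\mathbf 1,\qquad \mu R\le\mu,\qquad \theta R(i,j)\le p_j/4,$$

*and*

$$\phi:=1-\mu R\mathbf 1\le4Lq+64\,\theta\rho .$$

*Proof* Divide $Y$ into the classes $Y_0=\{j:w_j\le1\}$ and $Y_k=\{j:2^{k-1}<w_j\le2^k\}$, $k\ge1$, and discard the empty ones. At most $\log_2(4w_2)\le2L$ classes remain. Let $u_k=\mu(Y_k)$. Since $2^k\le1+2w_j$ on $Y_k$,

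$$\sum_k2^ku_k\le1+4\rho\le8\rho .$$

List the states one at a time. Suppose those already listed have $\mu$-mass $F<1$, of which $F_k$ lies in $Y_k$. Some class has $F_k\le u_kF$, and that class is not exhausted. Take the next state from it.

Give class $k$ a tank that initially holds $2q+t_k$ units of unlabelled fluid, where $t_k=8\theta\,2^ku_k$. When a state $j\in Y_k$ is listed, it first withdraws $\mu_j$ units from tank $k$, in proportion to the current contents. It then pours $u_l\mu_j$ units, labelled $j$, into tank $l$, for every $l$. Just before the withdrawal, tank $k$ holds

$$2q+t_k+u_kF-F_k\ge2q+t_k$$

units, so the withdrawal is possible.

Define $\mu_iR(i,j)$ to be the amount labelled $i$ that $j$ withdraws. It vanishes unless $i$ precedes $j$. State $i$ pours $\mu_i$ in all and state $j$ withdraws $\mu_j$, so $R\mathbf 1\le\mathbf 1$ and $\mu R\le\mu$. Tank $k$ never holds more than $u_k\mu_i$ units labelled $i$. Hence, for $j\in Y_k$,

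$$R(i,j)\le\frac{\mu_ju_k}{t_k}\le\frac{2\pi_j}{8\theta w_j}=\frac{p_j}{4\theta}.$$

Finally, $\phi$ is the total amount of unlabelled fluid withdrawn, which is at most $\sum_k(2q+t_k)\le4Lq+64\theta\rho$. □

### 2.2. *Construction of the rule and its eigenvalues*

Set

$$\frac1\theta=1500\left\{w_2+\ell Lw_1q+\sqrt{\ell w_1\rho}\right\},\qquad \kappa=\frac1{88w_1}.$$

If $1/\theta>w_1$, the Metropolis rule already satisfies the upper bound in (1). We therefore assume $\theta\ge1/w_1$. With $R$ from Lemma 2.1,

$$88\kappa\le\theta\le\frac1{40w_2},\qquad \theta\phi\ell\le\frac1{w_1}\left(\frac4{1500}+\frac{64}{1500^2}\right)\le\frac\kappa2.\tag{3}$$

All eigenvalues of $\theta(R-I)$ equal $-\theta$, but this matrix loses mass at the ends of the paths. The lost mass cannot be sent to state 1, which is proposed too rarely. We shall return it to $Y$ according to a distribution $b$, in a way that does not move the eigenvalues. For this, $b$ must be nearly a left eigenvector.

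**Lemma 2.2** *There are a diagonal matrix $V$ with entries $0\le V_j\le2\kappa$, a distribution $b\le2\mu$ on $Y$, and a number $0<\varepsilon\le\kappa\pi_1$ such that $H=\theta(R-I)-V$ satisfies*

$$bH=-\kappa b-\varepsilon\mu.\tag{4}$$

*Proof* Let $R^*(j,i)=\mu_iR(i,j)/\mu_j$, which is substochastic, and let $\delta=\pi_1/2$. In the order of Lemma 2.1, define recursively

$$\beta_j=\min\left\{1,\frac{\theta(R^*\beta)_j+\kappa\delta}{\theta-\kappa}\right\},\qquad V_j=\frac{\theta(R^*\beta)_j+\kappa\delta}{\beta_j}-(\theta-\kappa).$$

If $\beta_j<1$ then $V_j=0$, and otherwise $0\le V_j\le\kappa+\kappa\delta$. Put $Z=\sum_j\mu_j\beta_j$. The definition of $V$ says that (4) holds with $b_j=\mu_j\beta_j/Z$ and $\varepsilon=\kappa\delta/Z$. It remains to show that $Z\ge1/2$.

Let $f_j=\log(1+\beta_j/\delta)$, so that $0\le f_j\le\log(1+2/\pi_1)\le\ell$. If $\beta_j<1$, then $(\theta-\kappa)(\beta_j+\delta)=\theta\{(R^*\beta)_j+\delta\}$. The function $\log(1+x/\delta)$ is concave and vanishes at 0, so

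$$f_j\ge\log\frac\theta{\theta-\kappa}+(R^*f)_j\ge\frac\kappa\theta+(R^*f)_j .$$

If $\beta_j=1$, then $f_j$ is maximal and $f_j\ge(R^*f)_j$. Summing against $\mu$,

$$\frac\kappa\theta\,\mu\{\beta<1\}\le\sum_i\mu_if_i\{1-(R\mathbf 1)_i\}\le\phi\ell .$$

By (3), $\mu\{\beta=1\}\ge1/2$, and hence $Z\ge1/2$. □

Let $c=-H\mathbf 1$. From (3) and the two lemmas,

$$0\le c_i\le2\theta,\qquad \mu c\le\theta\phi+2\kappa\le3\kappa,\qquad 0\le-\mu H\le2\theta\mu.\tag{5}$$

The matrix $H+cb$ conserves mass. The next lemma shows that a small perturbation of it is similar to $H$.

**Lemma 2.3** *The matrix $H$ is similar to*

$$G=H+cb+hb+ar,$$

*where the columns $h,a$ and the row $r$ satisfy $|h_i|\le\kappa\pi_1$, $1-\pi_1\le a_i\le1$ and $|r_j|\le6\kappa\mu_j$.*

*Proof* Let $g=\kappa\pi_1(\kappa I-H)^{-1}\mathbf 1$. The off-diagonal entries of $H$ are non-negative and its row sums are non-positive, so $0\le g_i\le\pi_1$. Put $a=\mathbf 1-g$ and $h=Hg=\kappa(g-\pi_1\mathbf 1)$. These have the stated bounds. By (4),

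$$\kappa\pi_1=b(\kappa I-H)g=2\kappa\,bg+\varepsilon\,\mu g\le2\kappa\,bg+\kappa\pi_1/2,$$

so $bg\ge\pi_1/4$.

Since $1-ba=bg$, the matrix $S=I-ab$ has inverse $I+ab/(bg)$. Therefore

$$S^{-1}HS=H-(Ha)b+ar,\qquad r=\frac{bHS}{bg}=-\kappa b-\frac{\varepsilon}{bg}\{\mu-(\mu a)b\}.$$

Here $-Ha=c+h$. Also $\varepsilon/(bg)\le4\kappa$ and $0\le(\mu a)b\le2\mu$, which give $|r_j|\le6\kappa\mu_j$. □

For a matrix $B$ on $Y$, let $B^\circ$ be the $m\times m$ matrix with zero first row, with block $B$ on $Y\times Y$, and with first column chosen to make all row sums zero. Define

$$K=(1-\eta)I+\eta\Pi+(I-\Pi)G^\circ,\qquad \eta=22\kappa=\frac1{4w_1}.\tag{6}$$

Adding a matrix with identical rows does not affect the action on functions modulo constants. This is also the basis of Liu's calculation. The use of restarts to impose an invariant distribution is as in Wang *et al.* (2021).

**Theorem 2.1** *If $\pi_1\le1/2$, the upper bound in (1) holds. More precisely, when $\theta\ge1/w_1$, the matrix (6) is admissible and its non-trivial eigenvalues are*

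$$1-\theta-\eta-V_j\in[1-2\theta,\,1-\theta],\qquad j=2,\ldots,m .$$

*Proof* Clearly $K\mathbf 1=\mathbf 1$ and $\pi K=\pi$. Identify functions modulo constants with functions that vanish at state 1. On this space $K$ acts as $(1-\eta)I+G$. Since $G$ is similar to the triangular matrix $H$, the eigenvalues are as stated. They are positive because $\theta\le1/20$, so $T(K)\le1/\theta$.

It remains to prove that $0\le K(i,j)\le p_j$ for $i\ne j$, which also makes the diagonal positive. We examine the three parts of $(I-\Pi)G^\circ$, using $b_j\le2\mu_j\le4\pi_j$.

(a) The matrix $J=H+cb$ has zero row sums, so it contributes nothing to column 1. For $j\in Y$ it contributes

$$\left\{J^\circ(i,j)-(1-\pi_1)(\mu H)_j\right\}-(1-\pi_1)(\mu c)b_j .$$

By (3) and (5), the expression in braces lies between 0 and $p_j/4+8\theta\pi_j+2\theta\pi_j\le p_j/2$. The last term has modulus at most $6\kappa\pi_j$.

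(b) Every entry in column $j$ of $(hb)^\circ$ has modulus at most $2\kappa\pi_j$, including when $j=1$. After multiplication by $I-\Pi$, the bound is $4\kappa\pi_j$.

(c) Extend $a$ and $r$ by $a_1=0$ and $r_1=-\sum_{j\in Y}r_j$. The contribution of $ar$ is $(a_i-\pi a)r_j$. For $j\in Y$ its modulus is at most $|r_j|\le12\kappa\pi_j$. For $j=1$ we have $i\in Y$, so both $a_i$ and $\pi a$ lie in $[1-2\pi_1,1]$. Since $|r_1|\le6\kappa$, the modulus is at most $12\kappa\pi_1$.

Thus $K(i,j)$ is the sum of $\eta\pi_j$, a term in $[0,p_j/2]$, and an error of modulus at most $22\kappa\pi_j=\eta\pi_j$. It lies between 0 and $p_j/2+\pi_j/(2w_1)\le p_j$. □

### 2.3. *A lower bound for every rule*

Let $K$ be admissible with $T=T(K)<\infty$. Then $K^n\to\Pi$, so every power of $K$ is irreducible. Put

$$s=\lceil T\log(8m)\rceil\le2T\log(8m),\qquad P=K^s .$$

The non-trivial eigenvalues of $P$ have modulus at most $1/(8m)$. Together with (2), this gives

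$$\operatorname{tr}P^n\le1+8^{-n},\qquad P(i,i)^n\ge1-ns/w_i\qquad(n\ge1).\tag{7}$$

Taking $n=1$ and $i=1,2$ yields $2-2s/w_2\le9/8$, and hence

$$w_2\le3s.\tag{8}$$

When $s$ is much smaller than $w_1$, state 1 accounts for nearly the whole trace in (7). The other states can then lie on very few short cycles. The next lemma shows that a set which is rarely proposed, but has appreciable target mass, must create such cycles. Its last step is a positivity argument of the kind used in Turán's power-sum method.

**Lemma 2.4** *Let $A\subseteq Y$ be non-empty, with $w_j\ge v>0$ on $A$, and let $d=\min\{|A|,\,1+s/v\}$. Then $w_1\pi(A)\le64\,sd$.*

*Proof* Let $X_n$ be the chain with matrix $P$, and let $\tau$ be the first $n\ge1$ with $X_n\in A$. Set

$$x=\exp\left\{-\frac{\pi(A)}{16d}\right\},\qquad Q(i,j)=\mathrm E_i\left(x^\tau1_{\{X_\tau=j\}}\right),\quad i,j\in A .$$

Let $P_0$ be the restriction of $P$ to the complement of $A$, which contains state 1. The Schur complement formula gives $\det(I-xP)=\det(I-xP_0)\det(I-Q)$. Taking logarithms and using (7),

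$$M:=\sum_{n\ge1}\frac{\operatorname{tr}Q^n}n=\sum_{n\ge1}\frac{x^n}n\left(\operatorname{tr}P^n-\operatorname{tr}P_0^n\right)\le\sum_{n\ge1}\frac{x^n}{n}\left(8^{-n}+\frac{ns}{w_1}\right)\le\log\frac87+\frac{16sd}{w_1\pi(A)} .$$

Since $2/5-\log(8/7)>1/4$, it suffices to prove $M\ge2/5$. Suppose that $M<2/5$, so that $\operatorname{tr}Q<1$.

We claim that the eigenvalues $\zeta_k$ of $Q$ satisfy

$$\sum_k|\zeta_k|^2\le d.\tag{9}$$

The bound $|A|$ is clear. For $i\ne j$, each step up to time $\tau$ lands on $j$ with probability at most $sp_j$, so $Q(i,j)\le sp_j\mathrm E_i\tau$. The sum of the squared moduli of the eigenvalues of a matrix is at most the sum of its squared entries (Schur's inequality). Apply this to the matrix $\pi_i^{1/2}Q(i,j)\pi_j^{-1/2}$, and use Kac's formula $\sum_{i\in A}\pi_i\mathrm E_i\tau=1$:

$$\sum_k|\zeta_k|^2\le\operatorname{tr}Q+\sum_{i\ne j}\frac{\pi_i}{\pi_j}Q(i,j)^2\le1+\frac sv\sum_{i\in A}\pi_i\mathrm E_i\tau=1+\frac sv .$$

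This proves (9).

Now start the chain from $\pi_A=\pi(\cdot\mid A)$. Its successive visits to $A$ form a stationary sequence, so the $n$th return time $\tau_n$ has mean $n/\pi(A)$. By Jensen's inequality,

$$\pi_AQ^n\mathbf 1=\mathrm E\,x^{\tau_n}\ge e^{-n/(16d)} .$$

The Perron eigenvalue of $Q$ is therefore at least $e^{-1/(16d)}$.

Let $z=e^{-1/(8d)}$. For $|y|<1$ we have $\operatorname{Re}\{y/(1-y)\}\ge-|y|$. Separating the Perron eigenvalue from the others, and using (9) and $1/(e^t-1)\ge1/t-1/2$,

$$\sum_{n\ge1}z^n\operatorname{tr}Q^{2n}=\sum_k\operatorname{Re}\frac{z\zeta_k^2}{1-z\zeta_k^2}\ge\frac1{e^{1/(4d)}-1}-d\ge\frac{5d}2 .$$

All the traces are non-negative and $2nz^n\le16d/e<6d$, so the left side is at most $6dM$. Hence $M\ge5/12$, a contradiction. □

**Theorem 2.2** *If $\pi_1\le1/2$, every admissible $K$ satisfies*

$$w_2+w_1q+\sqrt{w_1\rho/L}\le190\,T(K)\log(8m).$$

*Proof* Lemma 2.4 applied to a single state gives $w_1q\le64s$.

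For $0<v\le w_2$, let $A_v=\{j\in Y:w_j\ge v\}$. By (8), $1+s/v\le4s/v$, so the lemma gives

$$\pi(A_v)\le D/v,\qquad D=256s^2/w_1 .$$

The states with $w_j<1/4$ have target mass at most $1/4$. Thus $\pi(A_{1/4})\ge1/4$, and $D\ge1/16$. It follows that

$$\rho=\int_0^{w_2}\pi(A_v)\,\mathrm dv\le\frac18+D\log(8w_2)\le3DL,$$

and so $\sqrt{w_1\rho/L}\le28s$. With (8), the three terms add up to at most $95s$. □

## 3. Total variation bound and the square-root barrier

For a non-reversible chain, small eigenvalues need not make the distance to stationarity small at any given time. General bounds involve the number of states (Jerison, 2013; Mehta and Schulman, 2020). With independent proposals, the relaxation time can take the place of the number of states. The estimate for powers of a triangular matrix in the next proof is due to Gil' (2003), and we include its short derivation.

Write $\|\cdot\|_\pi$ for the operator norm on $L^2(\pi)$, and $\|\cdot\|_F$ for the Frobenius norm. No assumption on $\pi_1$ is needed in Lemma 3.1 or Theorem 3.1.

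**Lemma 3.1** *If $K$ is admissible and $T=T(K)<\infty$, then for all $i$ and $n$,*

$$2\sqrt{\pi_i}\,\|K^n(i,\cdot)-\pi\|_{\mathrm{TV}}\le\|K^n-\Pi\|_\pi\le\exp\left(19T-\frac n{4T}\right).$$

*Proof* The first inequality is the usual Cauchy–Schwarz bound. For the second, let $s=\lceil T\rceil\le2T$ and $A(i,j)=\pi_i^{1/2}K^s(i,j)\pi_j^{-1/2}$. By (2),

$$\sum_{i\ne j}A(i,j)^2\le\sum_j\frac{sp_j}{\pi_j}\sum_i\pi_iK^s(i,j)=s .$$

Since $A$ is non-negative, $\|A-A^{\mathrm T}\|_F^2\le2s$.

The matrix $B(i,j)=A(i,j)-\sqrt{\pi_i\pi_j}$ represents $K^s-\Pi$ in an orthonormal basis, and its spectral radius is at most $1/e$. It is unitarily similar to $\Lambda+U$, with $\Lambda$ diagonal and $U$ strictly upper triangular. Then

$$2\|U\|_F^2\le\|B-B^{\mathrm T}\|_F^2\le2s .$$

Let $N$ be the matrix of moduli of the entries of $U$, and let $\nu_i$ be the length of its $i$th row. For $j\ge2$, the Cauchy–Schwarz inequality bounds the squared length of row $i$ of $N^j$ by $\nu_i^2$ times the sum of the squared lengths of the rows $l>i$ of $N^{j-1}$. Hence, for $j\ge1$ and any $\delta>0$,

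$$\|N^j\|_F^2\le\sum_{i_1<\cdots<i_j}\nu_{i_1}^2\cdots\nu_{i_j}^2\le\frac{s^j}{j!}\le\delta^{2j}e^{s/\delta^2}.$$

The entries of $(\Lambda+U)^k$ are dominated in modulus by those of $(e^{-1}I+N)^k$. Expanding, and taking $\delta=e^{-1/2}-e^{-1}$, we obtain

$$\|B^k\|\le(e^{-1}+\delta)^ke^{s/(2\delta^2)}\le e^{9s-k/2}.$$

Take $k=\lfloor n/s\rfloor\ge n/(2T)-1$, and use $\|K\|_\pi=1$ and $T\ge1$. □

**Theorem 3.1** *For every pair $(p,\pi)$ on a finite space,*

$$T^*\ge\frac{\sqrt{w_1}}{12}\qquad\text{and}\qquad T^*\ge\frac1{24}\min\left\{w_1,\sqrt{\ell w_1}\right\}.$$

*Proof* Let $K$ be admissible with $T=T(K)<\infty$. Testing on the centred indicator of state 1 and using (2),

$$\|K^n-\Pi\|_\pi\ge\frac{K^n(1,1)-\pi_1}{1-\pi_1}\ge1-\frac n{w_1}.\tag{10}$$

For $n=\lceil80T^2\rceil\le81T^2$, Lemma 3.1 bounds the left side by $1/e$. Thus $w_1\le144T^2$.

For the second bound we may assume $T\le w_1/16$. Then $w_1\ge16$, so $K^n(1,1)\ge e^{-2n/w_1}$. For $n=\lceil160T^2\rceil\le161T^2$, Lemma 3.1 gives

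$$e^{-2n/w_1}-\pi_1\le e^{19T-n/(8T)}e^{-n/(8T)}\le e^{-1}e^{-2n/w_1}.$$

Consequently $\ell\le3/2+322T^2/w_1$. Since $1\le144T^2/w_1$, we get $\ell\le538T^2/w_1$. □

**Example 3.1** Let $p$ be uniform, let $\pi_1=w/m$ with $1\le w\le m/2$, and spread the remaining mass evenly. Then $w_1=w$, $w_2\le1$, $\rho\le1$, and $\ell w_1q\le\ell\pi_1\le1$. Theorems 2.1 and 3.1, with the bound $T^*\le w$, give

$$T^*\asymp\min\left\{w,\sqrt{w\log(em/w)}\right\},$$

where $\asymp$ hides only absolute constants. Taking $m=\lceil2w\rceil$ shows that the order $\sqrt{w_1}$ in Theorem 3.1 is attained for every value of $w_1$.

Suppose now that $w=m/2$. From state 1, the Metropolis chain is at distance at least $\frac12(1-2/m)^n$ from $\pi$. It therefore needs of order $m\log(1/\epsilon)$ steps to reach a small distance $\epsilon$. By Lemma 3.1, the rule of Theorem 2.1 needs only

$$O\left\{m+\sqrt m\,\log(1/\epsilon)\right\}$$

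steps from any state.

**Example 3.2** Let $p$ be uniform, and let $\pi$ be any target with $\pi_1\le1/2$. Then $w_1q=\pi_1w_2$, and (1) says that $T^*$ equals

$$w_2+\Big(\pi_1\sum_{j\ge2}w_j^2\Big)^{1/2}$$

up to constants and powers of $\log m$. If also $\pi_1\ge1/4$, this is comparable to the Euclidean length of $(w_2,\ldots,w_m)$. At the other extreme, $w_2$ may be comparable to $w_1$, as it is for Liu's triangular target. In that case no rule gains more than a factor of order $\log m$.

## 4. Comparing general acceptance rules and rejection sampling

For an irreducible admissible $K$, let $\sigma_K^2(h)$ be the asymptotic variance of the sample mean of $h$. Rejection sampling with the best envelope has asymptotic variance $w_1\mathrm{var}_\pi(h)$ per proposal. By Liu's eigenvalues, the worst case for the Metropolis rule is $(2w_1-1)\mathrm{var}_\pi(h)$. The smaller eigenvalues of Section 2 cannot close this gap.

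**Theorem 4.1** *If $K$ is irreducible and admissible, and $h$ is the indicator of state 1, then $\sigma_K^2(h)\ge(2w_1-1)\mathrm{var}_\pi(h)$.*

*Proof* Successive entrances to state 1 divide the path into independent cycles. Each consists of a geometric stay of length $A$, followed by an independent excursion of length $B$. If $C$ is the mean cycle length, then $\mathrm EA=\pi_1C$ and $\mathrm EB=(1-\pi_1)C$.

The hazard $\xi_n=\Pr(B=n\mid B\ge n)$ is at most $p_1$. Thus $m_n=\mathrm E(B-n\mid B>n)\ge1/p_1$ for all $n\ge0$. Revealing in turn whether $B=1,2,\ldots$ and adding the conditional variances gives

$$\mathrm{var}(B)=\sum_{n\ge1}\Pr(B=n)(1-\xi_n)m_n^2\ge\frac{1-p_1}{p_1^2}.$$

Put $y=\pi_1(1-\pi_1)C=\pi_1\mathrm EB\ge w_1$. The regenerative formula is $\sigma_K^2(h)=\mathrm{var}\{(1-\pi_1)A-\pi_1B\}/C$, and $\mathrm{var}(A)=\pi_1C(\pi_1C-1)$. Therefore

$$\frac{\sigma_K^2(h)}{\pi_1(1-\pi_1)}\ge y-(1-\pi_1)+\frac{w_1^2(1-p_1)}y .$$

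The right side increases for $y\ge w_1$, and equals $2w_1-1$ at $y=w_1$. □

## 5. Discussion

When $\pi_1\le1/2$, inequality (1) identifies, up to logarithmic factors, the pairs for which the eigenvalue $1-1/w_1$ can be substantially improved. The largest ratio must stand well above the second, and the remaining target mass must have no large atom. The improvement is limited further by the second moment of the remaining ratios, and it never goes beyond a square root. This square root differs from the one obtained by lifting, where the conductance limits the gain. In Example 3.1 with $w=m/2$, the conductance is $O(1/m)$ under every rule, while the optimal spectral gap is of order $m^{-1/2}$.

The gain appears at high accuracy. By (10), when $\pi_1\le1/2$, every rule started at state 1 needs of order $w_1$ steps before it comes close to the target. Theorem 4.1 shows that the worst-case efficiency of estimation does not improve either. The rule (6) also uses the whole of $\pi$, so it marks the limit of what acceptance rules can achieve and is not proposed as a practical sampler.

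Two questions remain open here. We do not know which of the logarithmic factors in (1) are necessary, apart from the factor $\sqrt\ell$ exhibited in Example 3.1. For $\pi_1>1/2$, Theorem 3.1 still applies, but we have not determined $T^*$ for each pair.

## References

Atchadé, Y. F. and Perron, F. (2007) On the geometric ergodicity of Metropolis–Hastings algorithms. *Statistics*, **41**, 77–84.

Bierkens, J. (2016) Non-reversible Metropolis–Hastings. *Statistics and Computing*, **26**, 1213–28.

Brown, A. and Jones, G. L. (2022) Lower bounds on the rate of convergence for accept-reject-based Markov chains in Wasserstein and total variation distances. arXiv:2212.05955.

Chen, F., Lovász, L. and Pak, I. (1999) Lifting Markov chains to speed up mixing. In *Proc. 31st ACM Symposium on Theory of Computing*, pp. 275–81.

Diaconis, P., Holmes, S. and Neal, R. M. (2000) Analysis of a nonreversible Markov chain sampler. *Annals of Applied Probability*, **10**, 726–52.

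Gåsemyr, J. (2006) The spectrum of the independent Metropolis–Hastings algorithm. *Journal of Theoretical Probability*, **19**, 152–65.

Gil', M. I. (2003) *Operator Functions and Localization of Spectra*. Lecture Notes in Mathematics **1830**, Springer, Berlin.

Hastings, W. K. (1970) Monte Carlo sampling methods using Markov chains and their applications. *Biometrika*, **57**, 97–109.

Jerison, D. (2013) General mixing time bounds for finite Markov chains via the absolute spectral gap. arXiv:1310.8021.

Kurennoy, A., Yarullin, R. and Reid, F. (2026) Metropolis–Hastings dominates importance resampling for policy composition. arXiv:2610.03480.

Lelièvre, T., Nier, F. and Pavliotis, G. A. (2013) Optimal non-reversible linear drift for the convergence to equilibrium of a diffusion. *Journal of Statistical Physics*, **152**, 237–74.

Liu, J. S. (1996) Metropolized independent sampling with comparisons to rejection sampling and importance sampling. *Statistics and Computing*, **6**, 113–19.

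Mehta, J. C. and Schulman, L. J. (2020) Edge expansion and spectral gap of nonnegative matrices. In *Proc. ACM–SIAM Symposium on Discrete Algorithms*. arXiv:1909.12497.

Peskun, P. H. (1973) Optimum Monte-Carlo sampling using Markov chains. *Biometrika*, **60**, 607–12.

Wang, A. Q., Pollock, M., Roberts, G. O. and Steinsaltz, D. (2021) Regeneration-enriched Markov processes with application to Monte Carlo. *Annals of Applied Probability*, **31**, 703–35.

Wang, G. (2022) Exact convergence analysis of the independent Metropolis–Hastings algorithms. *Bernoulli*, **28**, 2012–33.

Yang, X. and Liu, J. S. (2021) Convergence rate of multiple-try Metropolis independent sampler. arXiv:2111.15084.
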